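# A Short Proof of Zeno-Freeness and Practical Stability for Space-Regularized Event-Triggered Control with Bounded Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheres, Postoyan and Heemels showed that adding a large enough constant to a distributed dynamic triggering rule makes it robust to bounded, piecewise continuous noise and disturbances. Under a Lyapunov condition and a boundedness assumption on the solutions, maximal solutions exist for all time, each sensor has a semi-global minimum inter-event time, and the target set is input-to-state practically stable. We give a shorter, self-contained proof under the same assumptions. The classification of maximal hybrid solutions, the boundary case analysis and the comparison arguments of the original proof are replaced by one elementary monotonicity lemma and a direct continuation argument. As in the original proof, the bound on the inter-event times may depend on the input. Two examples show that this dependence cannot be removed under these assumptions.

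## I. Introduction

In event-triggered control (ETC), a sensor transmits only when a locally evaluated condition calls for new data [1], [2]. Measurement noise can make such a condition fire arbitrarily fast, even if the design has a positive minimum inter-event time without noise [3]. A stability estimate must therefore come with a proof that transmissions do not accumulate and that solutions do not stop.

Scheres, Postoyan and Heemels [4, Theorem 1] provided these guarantees for interconnected nonlinear plants, without assuming that the noise is differentiable. Their rules are *space-regularized*: the threshold of sensor $i$ contains a constant $c_i$ that dominates the effect of the noise. Their proof, the only one we know of, has three parts.

- Completeness of solutions is deduced from a classification of the maximal solutions of hybrid systems with inputs, proved in [5, Proposition 4.1]. This requires a viability condition, which is checked in the interior and in three boundary cases using Peano's theorem and the comparison lemma. Two types of incomplete solutions are then excluded.
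- A growth estimate on the network-induced error separates the transmissions.
- Stability is deduced from a hybrid Lyapunov criterion, whose proof is sketched by reference to [6, Lemma 2.14].

We show that the general results behind the first and third parts are not needed, and we use no additional assumptions. Once the transmissions are separated, a maximal solution that lives for a finite time has a last point, which lies outside the jump set. Being outside the jump set is one strict inequality per sensor, and this inequality alone keeps the flow admissible. For stability, the positivity of the $c_i$ lets us work above a level where the Lyapunov function decreases at a *constant* rate. A single integration then replaces the nonlinear comparison equation and yields explicit gains. Both arguments use the same short lemma, and the only theorem on differential equations that we invoke is Peano's.

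Several ingredients are known. The inter-event estimate is that of [4], which extends an observation in [3]. The Lyapunov function is that of [2], [4]. Continuing a solution from its last point is the standard idea behind [7, Proposition 2.10] and [5, Proposition 4.1], and persistence of a strict inequality is used for a scalar system in [5, Example 4.1]. Decrease at a constant rate outside a sublevel set is the classical argument for ultimate boundedness [8, Section 4.8]. Our contribution is to show that these elementary steps suffice for the whole theorem.

Section II contains the preliminaries and the lemma. Sections III and IV recall the setting, and Section V states the theorem. Section VI shows that the inter-event bound cannot in general be uniform in the input, and Section VII concludes. The theorem is proved in the Appendix.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_{\mathcal A}$ for the distance to a non-empty closed set $\mathcal A$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones [8]. The set $\mathcal{PC}_{\mathbb V}$ consists of the right-continuous functions $\nu:\mathbb R_{\ge0}\to\mathbb V$ that have left limits and finitely many discontinuities on each bounded interval. We set $\|\nu\|_\infty:=\sup_t|\nu(t)|$.

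Peano's theorem states that $\dot z=f(t,z)$, with $f$ continuous on $[T,T']\times\mathbb R^n$ and $T'>T$, has a continuously differentiable solution on some interval $[T,T+\epsilon]$, $\epsilon>0$, for each initial value $z(T)$.

### B. Hybrid systems

We use hybrid time domains as in [7]. A point $(t,j)$ records the elapsed time and the number of jumps. A hybrid arc $\xi$ is locally absolutely continuous on each interval $I^j:=\{t\mid(t,j)\in\operatorname{dom}\xi\}$.

Let $\mathcal H$ have flow map $F$, jump map $G$, and flow and jump sets $\mathcal C,\mathcal D\subseteq\mathbb X\times\mathbb V$.

**Definition 1** ([4], [5]). A hybrid arc $\xi$ with values in $\mathbb X$ is a *solution* for the input $\nu\in\mathcal{PC}_{\mathbb V}$ if

- (S1) in the interior of each $I^j$, $(\xi(t,j),\nu(t))\in\mathcal C$ everywhere and $\dot\xi(t,j)=F(\xi(t,j),\nu(t))$ almost everywhere;
- (S2) whenever $(t,j),(t,j+1)\in\operatorname{dom}\xi$, we have $(\xi(t,j),\nu(t))\in\mathcal D$ and $\xi(t,j+1)\in G(\xi(t,j),\nu(t))$.

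A solution is *maximal* if it has no proper extension. By Zorn's lemma, every solution extends to a maximal one. The system is *persistently flowing* if $t$ is unbounded on the domain of every maximal solution, for every input.

**Definition 2.** For a persistently flowing system, a non-empty closed set $\mathcal A$ is *input-to-state practically stable* (ISpS) if there are $\beta\in\mathcal{KL}$, $\kappa\in\mathcal K$ and $d\ge0$ such that, for all inputs and all solutions,

$$|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t)+\kappa(\|\nu\|_\infty)+d\quad\text{on }\operatorname{dom}\xi.\tag{1}$$

The next lemma is our only auxiliary result.

**Lemma 1.** *Let $r\in\mathbb R$ and $k\ge0$. Let $h$ be a real-valued hybrid arc that does not increase at jumps and satisfies $\dot h\le-k$ at almost all flow times at which $h>r$. Then $h(t,j)\le\max\{h(0,0)-kt,\;r\}$ on $\operatorname{dom}h$.*

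*Proof.* The hybrid arc $m:=\max\{h,r\}$ does not increase at jumps. Almost everywhere, $\dot m\le-k$ where $m>r$, and $\dot m=0$ where $m=r$, since $m$ is then at its minimum. So $m$ is non-increasing. If $h(t,j)>r$, it follows that $h>r$ at all earlier hybrid times, and we integrate $\dot h\le-k$. ∎

## III. Problem formulation

The setting is that of [4]. For $i\in\mathcal N:=\{1,\dots,N\}$, plant $i$ and its controller are

$$\begin{aligned}
\dot x_{p,i}&=f_{p,i}(x_p,u_i,v_i),& y_i&=g_{p,i}(x_{p,i}),\qquad \tilde y_i=y_i+w_i,\\
\dot x_{c,i}&=f_{c,i}(x_{c,i},\tilde y_i,y^h),& u_i&=g_{c,i}(x_{c,i},\tilde y_i,y^h),
\end{aligned}$$

where $v_i$ is a process disturbance and $w_i$ is measurement noise. Omitting the index $i$ of a signal denotes the stacked vector. The held output $y_i^h$ is reset to $\tilde y_i$ when sensor $i$ transmits and otherwise obeys $\dot y_i^h=f_{h,i}(y_i^h)$. All maps are continuous, and each $g_{p,i}$ is continuously differentiable.

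Given noise bounds $\overline w_i\ge0$, let $\mathcal W:=\{w\mid |w_i|\le\overline w_i\text{ for all }i\}$ and $\mathbb V:=\mathbb R^{n_v}\times\mathcal W$.

**Assumption 1.** The input $\nu=(v,w)$ belongs to $\mathcal{PC}_{\mathbb V}$, and $v$ is bounded.

From now on, inputs are signals of this kind. Let $\hat w_i$ be the value of $w_i$ at the latest transmission of sensor $i$, and put $e_i:=y_i^h-y_i-\hat w_i$. The error that the sensor can measure is

$$\tilde e_i:=y_i^h-\tilde y_i=e_i+\hat w_i-w_i.\tag{2}$$

Sensor $i$ decides when to transmit from $o_i:=(\tilde y_i,y^h,\tilde e_i,u_i)$. The aim is practical stability together with a positive lower bound on the time between the transmissions of each sensor.

## IV. Hybrid model

Let $x$ collect the plant and controller states, and let $\chi:=(x,e,\hat w)$. Each $o_i$ is a continuous function of $(\chi,\nu)$. Between transmissions, Section III gives $\dot\chi=F_\chi(\chi,\nu)$, where $F_\chi$ is continuous and its $\hat w$-component is zero. A transmission of sensor $i$ maps $\chi$ to the point $R_i(\chi,\nu)$ obtained by replacing $(e_i,\hat w_i)$ by $(0,w_i)$.

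Each sensor also has a triggering variable $\eta_i\ge0$. The full state is

$$\xi:=(\chi,\eta)\in\mathbb X:=\mathbb R^{n_x}\times\mathbb R^{n_y}\times\mathcal W\times\mathbb R^N_{\ge0}.$$

Let $\theta_i\ge0$ and $\varphi_i\in\mathcal K_\infty$, and let $\Psi_i=\Psi_i(o_i)$ be the continuous functions specified in Section V. The flow map $F$ of $\mathcal H$ is given by

$$\dot\chi=F_\chi(\chi,\nu),\qquad\dot\eta_i=\Psi_i-\varphi_i(\eta_i).\tag{3}$$

The flow and jump sets are $\mathcal C:=\bigcap_i\mathcal C_i$ and $\mathcal D:=\bigcup_i\mathcal D_i$, where

$$\begin{aligned}
\mathcal C_i&:=\{(\xi,\nu)\in\mathbb X\times\mathbb V\mid\eta_i+\theta_i\Psi_i\ge0\},\\
\mathcal D_i&:=\{(\xi,\nu)\in\mathbb X\times\mathbb V\mid\eta_i+\theta_i\Psi_i\le0\text{ and }\Psi_i\le0\}.
\end{aligned}\tag{4}$$

The jump map is $G(\xi,\nu):=\{(R_i(\chi,\nu),\eta)\mid i\in\mathcal N,\ (\xi,\nu)\in\mathcal D_i\}$. A jump from $(\xi,\nu)\in\mathcal D_i$ to $(R_i(\chi,\nu),\eta)$ is called an *$i$-jump*.

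**Definition 3.** System $\mathcal H$ has a *semi-global individual minimum inter-event time* (SGiMIET) if, for every input $\nu$ and every $\Delta\ge0$, there are $\tau^1,\dots,\tau^N>0$ with the following property. Along every solution for $\nu$ with $|\xi(0,0)|\le\Delta$, any two distinct $i$-jumps are at least $\tau^i$ apart in time.

**Remark 1.** The proof in [4] fixes the input before constructing $\tau^i$, and so establishes the property in Definition 3. The printed [4, Definition 4] instead places "for any input" after the choice of $\tau^i$. Under that literal reading the theorem is false, even without process disturbances, as Section VI shows. Theorem 1 below states over which inputs our bound is uniform.

## V. Main result

### A. Main assumption

The following is [4, Assumption 2], except that item iii) is required only for the jumps that can occur. Items iii) and iv) refer to $\mathcal H$ with $\Psi_i$ as in (6) below.

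**Assumption 2.** There are a non-empty closed set $\mathcal A\subseteq\mathbb R^{n_x}\times\mathbb R^{n_y}\times\mathcal W$, a continuously differentiable function $V$ of $\chi$, functions $\alpha,\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and $\gamma,\beta_i\in\mathcal K$, and continuous functions $\delta_i\ge0$ such that:

i) $\underline\alpha(|\chi|_{\mathcal A})\le V(\chi)\le\overline\alpha(|\chi|_{\mathcal A})$ for all $\chi$;

ii) for all $\chi$ and all $\nu\in\mathbb V$,

$$\langle\nabla V(\chi),F_\chi(\chi,\nu)\rangle\le-\alpha(|\chi|_{\mathcal A})+\gamma(|\nu|)+\sum_{i\in\mathcal N}\big(\beta_i(|\tilde e_i|)-\delta_i(o_i)\big);\tag{5}$$

iii) $V(R_i(\chi,\nu))\le V(\chi)$ for all $i$ and all $(\xi,\nu)\in\mathcal D_i$;

iv) for every $\Delta>0$ and every input $\nu$, there is $q\ge0$ such that all maximal solutions for $\nu$ with $|\xi(0,0)|\le\Delta$ satisfy $|\xi|\le q$ on their domains.

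### B. Dynamic triggering rules

We can now state [4, Theorem 1]. The new proof is in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, with*

$$\Psi_i(o_i):=\delta_i(o_i)-\beta_i(|\tilde e_i|)+c_i,\qquad c_i>\beta_i(2\overline w_i),\tag{6}$$

*and with arbitrary $\theta_i\ge0$ and $\varphi_i\in\mathcal K_\infty$. Then:*

*(a) $\mathcal H$ has a SGiMIET in the sense of Definition 3. The times $\tau^i$ depend on $\Delta$ and $\nu$ only through the bound $q$ in item iv) and an upper bound on $\|v\|_\infty$.*

*(b) $\mathcal H$ is persistently flowing.*

*(c) The set $\mathcal A_{\mathcal H}:=\mathcal A\times\{0\}$ is ISpS.*

**Remark 2.** The proof gives $\beta$, $\kappa$ and $d$ in (1) in closed form, see (10). In particular, $d$ is a class-$\mathcal K_\infty$ function of $\sum_ic_i$, so the constant-rate argument retains the fact that small thresholds give a small offset.

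**Remark 3.** If $\mathcal A$ is compact, then (c) provides a bound $q$ that depends only on $\Delta$ and on a bound $M$ for $\|v\|_\infty$. By (a), the same times $\tau^i$ then serve for all noise signals and all disturbances with $\|v\|_\infty\le M$.

## VI. Case studies

The two examples below justify Remark 1. They play no role in the proof of Theorem 1.

In both we take $N=1$, $f_{h,1}=0$, $\delta_1=0$, $\theta_1=1$ and $\beta_1(s)=\varphi_1(s)=s$, and we write $c$ for $c_1$. Then $\dot\eta\le c-\eta$, so $\eta\le\max\{\eta(0,0),c\}$ by Lemma 1. The held output equals either its initial value or a past measurement. To verify item iv) of Assumption 2, it therefore suffices to bound $x$.

If $\eta(0,0)=0$, flowing requires $|\tilde e|\le\eta+c\le2c$. A continuous $\tilde y$ then varies by at most $4c$ on an interval of flow. Hence *at least two jumps occur in any time interval over which $\tilde y$ changes by more than $8c$.*

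### A. Large process disturbances

Let $\dot x=-x+v$, $y=x$, $\overline w=0$ and $c=1$. Assumption 2 holds with $V=x^2$ and $\mathcal A=\{\chi\mid x=0\}$, because $\dot V\le-x^2+v^2$ and $|x|\le|x(0,0)|+\|v\|_\infty$.

For $\xi(0,0)=0$ and $v\equiv M>9$, the output reaches $9$ at time $-\ln(1-9/M)$. Two jumps have occurred by then, and this time tends to zero as $M\to\infty$. So no inter-event bound serves for all inputs. See [3] for a systematic study of such effects.

### B. Bounded noise without process disturbances

Uniformity can fail even over a bounded family of inputs, because item iv) lets $q$ depend on the input. Let $x=(a,b,z,p_1,p_2)$, $y=(p_1,0)$, $\overline w=1$ and $c=3$. Let $u$ be the second component of $\tilde y$, which is pure noise, and let

$$\begin{gathered}
\dot a=0,\qquad\dot b=-|u-a|\,b,\qquad\dot z=|a|\max\{b-1,0\}\,(1-|a|z),\\
\dot p_1=zp_2,\qquad\dot p_2=-zp_1.
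\end{gathered}$$

Items i)–iii) hold with $V=0$ and $\mathcal A$ the whole $\chi$-space.

For item iv), fix an input and $\Delta>1$. Only $z$ needs a bound, and we may assume $a\neq0$. Since $z$ moves monotonically towards $1/|a|$, we have $|z|\le\max\{\Delta,1/|a|\}$ and $|\dot z|\le K|a|$, where $K:=\Delta(1+\Delta^2)$. Moreover, $z$ moves at time $t$ only if $b(t)>1$, which requires $\int_0^t|u-a|<\ln\Delta$.

- If $u$ is integrable, this gives $|a|t<\ln\Delta+\int_0^\infty|u|$. So $z$ moves by at most $K(\ln\Delta+\int_0^\infty|u|)$.
- Otherwise, choose $T$ with $\int_0^T|u|\ge1+\ln\Delta$. If $|a|\le1/T$, then $z$ stops by time $T$, having moved by at most $K$. If $|a|>1/T$, then $|z|\le\max\{\Delta,T\}$.

Thus Assumption 2 holds. Now take $a\in(0,1]$, $w\equiv(0,a)$ and $x(0,0)=(a,2,0,13,0)$, with all other states zero, so that $|\xi(0,0)|\le14$. Then $b\equiv2$ and $z\to1/a$. Eventually $p_1$ passes from $13$ to $-13$ within time $2\pi a$. Since $26>8c$, two jumps occur within this time, and $a$ can be arbitrarily small.

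## VII. Conclusions

Under the Lyapunov and boundedness assumptions of [4], each conclusion of its main theorem comes from one feature of the triggering rule. The margin $c_i>\beta_i(2\overline w_i)$ separates the transmissions. The strict inequality that holds outside the jump set allows the flow to continue. The positivity of $\sum_ic_i$ gives a constant rate of decrease above an explicit level, and hence practical stability.

## Appendix: Proof of Theorem 1

### 1) Inter-event times

Choose $\varepsilon_i>0$ with $\beta_i(2\overline w_i+\varepsilon_i)\le c_i$. On $\mathcal D_i$ we have $\Psi_i\le0$, hence $\beta_i(|\tilde e_i|)\ge c_i$, and (2) gives

$$|e_i|\ge|\tilde e_i|-2\overline w_i\ge\varepsilon_i.$$

Given $\Delta$ and $\nu$, take $q$ from item iv) and $M\ge\|v\|_\infty$. Let $\mu>0$ bound the continuous function $|F|$ on the compact subset of $\mathbb X\times\mathbb V$ where $|\xi|\le q$ and $|v|\le M$.

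Along a solution with $|\xi(0,0)|\le\Delta$, the quantity $|e_i|$ is zero after an $i$-jump, does not increase at any jump, and grows at rate at most $\mu$ during flow. So $i$-jumps are at least $\tau^i:=\varepsilon_i/\mu$ apart. This proves (a).

### 2) Persistent flow

Suppose that the times $t$ in the domain of a maximal solution $\xi$ have a finite supremum $T$. By part 1), $\xi$ has a finite number $J$ of jumps and is Lipschitz on $I^J$. It therefore has a limit at $T$ in the closed set $\mathbb X$. As (S1) imposes no condition at endpoints, maximality gives $(T,J)\in\operatorname{dom}\xi$. Maximality also excludes a further jump, so at $(\xi(T,J),\nu(T))$ we have

$$\max\{\Psi_i,\ \eta_i+\theta_i\Psi_i\}>0\qquad\text{for all }i\in\mathcal N.\tag{7}$$

Set $\varphi_i(s):=0$ for $s<0$, and regard the constant $\hat w$ as a parameter. Since $\nu$ is continuous on some $[T,T']$, Peano's theorem gives a solution of the unconstrained equation (3) on an interval $[T,T+\epsilon]$, starting from $\xi(T,J)$. By continuity, (7) holds along it after shrinking $\epsilon>0$.

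Wherever $\eta_i<0$, (7) forces $\Psi_i>0$, and so $\dot\eta_i>0$. Lemma 1 with $h(t,0)=-\eta_i(T+t)$ and $r=k=0$ shows that $\eta_i\ge0$ throughout. Given this, either alternative in (7) yields $\eta_i+\theta_i\Psi_i\ge0$. The new arc thus satisfies the flow condition on all of $[T,T+\epsilon]$ and extends $\xi$. This contradiction proves (b).

### 3) Practical stability

Let $U:=V(\chi)+\sum_i\eta_i$ and $c:=\sum_ic_i>0$. By item iii), $U$ does not increase at jumps. During flow, (3), (5) and (6) give, almost everywhere,

$$\dot U\le\gamma(\|\nu\|_\infty)+c-\alpha(|\chi|_{\mathcal A})-\sum_{i\in\mathcal N}\varphi_i(\eta_i).\tag{8}$$

Put $\ell:=\gamma(\|\nu\|_\infty)+2c$ and $\rho:=\overline\alpha\circ\alpha^{-1}+\sum_i\varphi_i^{-1}\in\mathcal K_\infty$. If each of the $N+1$ subtracted terms in (8) is at most $\ell$, then $U\le\rho(\ell)$ by item i). Hence $U>\rho(\ell)$ implies $\dot U\le-c$, and Lemma 1 gives

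$$U(t,j)\le\max\{U(0,0)-ct,\ \rho(\ell)\}.\tag{9}$$

It remains to write (9) in the form (1). By item i),

$$|\xi|_{\mathcal A_{\mathcal H}}\le\sigma(U)\qquad\text{and}\qquad U\le\overline\sigma(|\xi|_{\mathcal A_{\mathcal H}}),$$

where $\sigma(s):=\underline\alpha^{-1}(s)+s$ and $\overline\sigma(s):=\overline\alpha(s)+Ns$. Since $s-ct\le\mathrm e^{s-ct}-1\le(\mathrm e^s-1)\mathrm e^{-ct}$, estimate (9) implies (1) for $\mathcal A_{\mathcal H}$ with

$$\begin{gathered}
\beta(s,t):=\sigma\big((\mathrm e^{\overline\sigma(s)}-1)\,\mathrm e^{-ct}\big),\qquad d:=\sigma(\rho(2c)),\\
\kappa(s):=\sigma\big(\rho(\gamma(s)+2c)\big)-d.
\end{gathered}\tag{10}$$

As $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K$, this proves (c). ∎
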